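\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\dk}{d_\kappa^\star}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\epost}{\varepsilon_{\mathrm{post}}}

\title{A Short Proof of the Posterior Variance Bound\\ for Bayesian $\kappa$-Explorer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of Bayesian $\kappa$-Explorer \citep{gu2026bayes}, an algorithm that explores a Markov decision process (MDP) in order to estimate all of its transitions accurately. The guarantee compares the largest posterior variance $M_T$ after $T$ steps with a minimax allocation benchmark. Its original proof combines a Frank--Wolfe recursion from earlier work with a stability assumption on occupancy measures. We give a short, self-contained proof from three elementary facts: a contraction inequality for stochastic matrices, Azuma's inequality, and the tangent inequality for a concave function. The proof recovers the original bounds and rates for the same parameters, without the stability assumption. It also identifies the limit of $TM_T$ and shows that both lower-order error terms can be deleted from the bound.
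\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent that learns the dynamics of an MDP from one trajectory must decide how to divide its samples among the state--action pairs. Noisy transitions need more samples than predictable ones, and the dynamics restrict which divisions are achievable. Minimax model estimation asks for the division that makes the largest estimation error smallest \citep{tarbouriech2020}.

A common approach is to smooth this objective and read the evolving visit frequencies as iterates of the method of \citet{frank1956}. \citet{berthet2017} developed this view for bandits. \citet{tarbouriech2019} carried it to known MDPs, using an occupancy floor and episodes of quadratically growing length, and \citet{tarbouriech2020} treated unknown dynamics. \citet{gu2026kappa} applied it to a family of objectives indexed by an exponent $\kappa$.

Bayesian $\kappa$-Explorer \citep{gu2026bayes} rewards each pair by the $\kappa$th power of its posterior variance and plans in the posterior mean model. The algorithm is simple, but its analysis has many parts. It imports the recursion behind Theorem~2 of \citet{gu2026kappa}, which uses a smoothness lemma, a visitation-floor lemma, and a spectral-gap concentration bound stated for reversible chains. It then adds a stability assumption, a construction that moves each episode's oracle solution into the planning domain, a posterior tail bound for the kernel error, and a separate concentration argument for the variance coefficients.

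In this paper, we prove the same theorem by following a different sequence: the running average of the \emph{true stationary occupancies} of the executed policies. This average is exactly feasible and bounded away from zero from the first episode on, so its optimality gap telescopes. A single matrix inequality does the work of the mixing bound, the floor lemma, the stability assumption, and the oracle construction. The average converges to the maximizer of the smoothed objective, and hence $TM_T$ converges. The limit lies strictly below the leading constant of the claimed bound, and the theorem follows.

The algorithm, the objective, and the comparison in Proposition~\ref{prop:approx} are due to \citet{gu2026kappa,gu2026bayes}. So is the idea of producing a competitor for the planner by running a fixed policy in the estimated model. The other ingredients are also known, and our contribution is the way they are combined. The matrix inequality is Doeblin's minorization argument; see \citet{seneta1988} for perturbation bounds of this kind. Approximate flow balance of visit frequencies is classical \citep{altman1991,mannor2005}, and \citet{almarjani2021} prove convergence of these frequencies in communicating MDPs for other sampling rules. The telescoping step is the one behind anytime online-to-batch conversion \citep{cutkosky2019}; see also \citet{nesterov2015}. Apart from Azuma's inequality and textbook facts, everything we use is proved here.

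Sections~\ref{sec:problem} and~\ref{sec:method} recall the model and the algorithm and state the guarantee. Section~\ref{sec:analysis} presents the steps of the argument, and the appendices contain the proofs.

\section{Problem Formulation}
\label{sec:problem}

Let $\mathcal S$ and $\mathcal A$ be finite sets of $S$ states and $A$ actions. We write $i=(s,a)$ for an element of $\mathcal I:=\mathcal S\times\mathcal A$ and put $n:=SA$. Starting from an arbitrary state, the agent visits pairs $i_t=(s_t,a_t)$ for $t\ge0$, and $s_{t+1}$ is drawn from $P^\star(\cdot\mid i_t)$. All probabilities refer to this trajectory, with the kernel $P^\star$ fixed.

Among the first $t$ transitions, let $N_t(i,s')$ count those from $i$ to $s'$. Put $N_t(i):=\sum_{s'}N_t(i,s')$ and $\widehat d_t(i):=N_t(i)/t$. The agent gives the rows of the kernel independent Dirichlet priors with parameters $\alpha_0(i,s')>0$ and totals $\beta_0(i):=\sum_{s'}\alpha_0(i,s')$. Row $i$ then has posterior mean and total posterior variance
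\begin{equation}
\label{eq:posterior}
\mu_t(s'\mid i)=\frac{\alpha_0(i,s')+N_t(i,s')}{\beta_0(i)+N_t(i)},
\qquad
V_t(i)=\frac{c_t(i)}{\beta_0(i)+N_t(i)+1},
\end{equation}
where $c_t(i):=1-\sum_{s'}\mu_t(s'\mid i)^2$. The quantity to be bounded is
\[
M_T:=\max_{i}V_T(i).
\]
The true counterpart of $c_t(i)$ is the intrinsic complexity $c^\star(i):=1-\sum_{s'}P^\star(s'\mid i)^2$. We keep the following two hypotheses of \citet{gu2026bayes} and drop their uniform occupancy stability assumption.

\begin{assumption}[Communicating MDP with positive complexities]
\label{ass:main}
Under $P^\star$, each state can be reached from each other state with positive probability by some policy. Moreover, $c^\star(i)>0$ for all $i$.
\end{assumption}

Assumption~\ref{ass:main} is in force throughout. Vectors indexed by $\mathcal I$ are row vectors, and their powers, quotients, and inequalities are read entrywise.

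\section{Bayesian $\kappa$-Explorer}
\label{sec:method}

We first describe the algorithm of \citet{gu2026bayes} and then state its guarantee in a strengthened form.

\subsection{Algorithm}

The parameters are a real exponent $\kappa\ge1$, a floor $\eta>0$, and episode lengths $\tau_1,\tau_2,\ldots$. Episode $m$ starts at time $t_m:=\sum_{k<m}\tau_k$.

\paragraph{Exploration Reward.}
The reward vector of episode $m$ is $r_m:=V_{t_m}^\kappa$.

\paragraph{Posterior-Mean Planning.}
For a kernel $p$, let $\mathcal D^{(p)}$ be the convex set of probability vectors $d$ on $\mathcal I$ with
\[
\sum_a d(s,a)=\sum_i p(s\mid i)\,d(i)\qquad\text{for all }s\in\mathcal S.
\]
A positive probability vector $d$ \emph{induces} the policy $\pi(a\mid s)=d(s,a)/\sum_b d(s,b)$, which satisfies $\pi(a\mid s)\ge d(s,a)$. The algorithm computes
\begin{equation}
\label{eq:planner}
\psi_m\in\arg\max\bigl\{\langle r_m,d\rangle:\ d\in\mathcal D^{(\mu_{t_m})},\ d\ge2\eta\bigr\},
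\end{equation}
breaking ties by any rule based on the past. It then follows the policy $\pi_m$ induced by $\psi_m$ for $\tau_m$ steps. \citet{gu2026bayes} assume that \eqref{eq:planner} is always feasible. We also allow infeasible episodes, in which $\pi_m$ is the uniform policy.

\subsection{Main Guarantee}

The minimax benchmark and the surrogate objective are
\[
C^\star:=\min_{d\in\mathcal D^{(P^\star)}}\max_i\frac{c^\star(i)}{d(i)},
\qquad
U_\kappa(d):=
\begin{cases}
\sum_i c^\star(i)\log d(i), & \kappa=1,\\[3pt]
\frac1{1-\kappa}\sum_i c^\star(i)^\kappa d(i)^{1-\kappa}, & \kappa>1.
\end{cases}
\]
The uniform policy gives an irreducible chain, so the compact set $\mathcal D^{(P^\star)}$ contains a positive vector. Hence $0<C^\star<\infty$, and the minimum is attained at some positive $d^\star$. The function $U_\kappa$ is strictly concave and tends to $-\infty$ as any entry tends to zero. It therefore has a unique maximizer $\dk$ on $\mathcal D^{(P^\star)}$, and this maximizer is positive. Set
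\[
\theta:=\min_i\dk(i),\qquad C_\kappa:=\max_i\frac{c^\star(i)}{\dk(i)}.
\]
The two error terms of \citet{gu2026bayes} are
\[
\eopt(T):=U_\kappa(\dk)-U_\kappa(\widehat d_T),
\qquad
\epost(T):=\max_i\frac{|c_T(i)-c^\star(i)|}{\beta_0(i)+N_T(i)+1}.
\]

\begin{theorem}[Maximum posterior variance bound]
\label{thm:main}
Under Assumption~\ref{ass:main}, run the algorithm with $\kappa\ge1$, $0<2\eta<\theta$, and $\tau_m=\tau_1m^2$. Write $\zeta_T:=T^{-1/3}\sqrt{\log T}$. For each $\delta\in(0,1)$ there are deterministic constants $K$ and $T_0$ such that, with probability at least $1-\delta$, the following hold for all $T\ge T_0$ simultaneously.
\begin{enumerate}
\item[(i)] $|TM_T-C_\kappa|\le K\sqrt{\zeta_T}$ \ and \ $M_T\le(2\eta)^{-1/\kappa}\,C^\star/T$.
\item[(ii)] $|\eopt(T)|\le K\zeta_T$ \ and \ $\epost(T)\le KT^{-3/2}\sqrt{\log T}$.
\item[(iii)] $M_T$ satisfies both
\begin{align}
M_T&\le\frac{C^\star}{T}+\frac{(\eta^{-1/\kappa}-1)C^\star}{T}
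+\frac{\eta^{-1/\kappa}(\kappa-1)\eopt(T)}{\kappa T(C^\star)^{\kappa-1}}+\epost(T),
\label{eq:expanded}\\
M_T&\le\frac{\eta^{-1/\kappa}}{T}\bigl[(C^\star)^\kappa+(\kappa-1)\eopt(T)\bigr]^{1/\kappa}+\epost(T).
\label{eq:compact}
\end{align}
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) are the main theorem of \citet{gu2026bayes} together with its rates, for their choice of $\eta$ and $\tau_m$. The right-hand sides in (iii) are nondecreasing in both errors, so the bounds persist when the errors are replaced by high-probability upper estimates. Part (i) goes further. It removes both errors, replaces $\eta$ by $2\eta$, and, since $\delta$ is arbitrary, shows that $TM_T\to C_\kappa$ almost surely.

\section{Theoretical Analysis}
\label{sec:analysis}

We first compare $C_\kappa$ with $C^\star$. We then prove one inequality for stationary distributions, use it to tie the trajectory to an average of stationary occupancies, and show that this average converges to $\dk$. The hypotheses of Theorem~\ref{thm:main} hold from here on.

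\subsection{Surrogate Objective and Minimax Approximation}

We need to compare the two objectives only at their optimizers.

\begin{proposition}[Finite-$\kappa$ approximation]
\label{prop:approx}
$C_\kappa\le\theta^{-1/\kappa}C^\star$.
\end{proposition}

\begin{proof}
We have
\[
\theta\,C_\kappa^\kappa
\le\sum_i\dk(i)\Bigl(\frac{c^\star(i)}{\dk(i)}\Bigr)^{\kappa}
\le\sum_i d^\star(i)\Bigl(\frac{c^\star(i)}{d^\star(i)}\Bigr)^{\kappa}
\le(C^\star)^\kappa.
\]
For $\kappa>1$, the middle step says $U_\kappa(\dk)\ge U_\kappa(d^\star)$. For $\kappa=1$, both sums equal $\sum_ic^\star(i)$.
\end{proof}

\subsection{Occupancy Stability}

A kernel $p$ and a policy $\pi$ define a stochastic matrix on $\mathcal I$ by
\[
Q_p^\pi\bigl(i,(s,a)\bigr):=p(s\mid i)\,\pi(a\mid s).
\]
Since $(dQ_p^\pi)(s,a)=\pi(a\mid s)\sum_ip(s\mid i)d(i)$, every stationary distribution of $Q_p^\pi$ lies in $\mathcal D^{(p)}$. Conversely, a positive $d\in\mathcal D^{(p)}$ is stationary for $Q_p^\pi$ when $\pi$ is the policy induced by $d$.

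Call $\pi$ \emph{admissible} if $\pi(a\mid s)\ge2\eta$ for all $(s,a)$. The policies induced by $\psi_m$ and by $\dk$ are admissible. So is the uniform policy, because $2\eta<\theta\le1/n$. Let $p_{\min}$ be the smallest positive entry of $P^\star$, and set $\gamma:=(2\eta p_{\min})^{n-1}/n$.

\begin{lemma}[Residual bound]
\label{lem:residual}
If $\pi$ is admissible, then $Q_{P^\star}^\pi$ has a unique stationary distribution $d^\pi$, and $d^\pi\ge\gamma$. Every probability vector $x$ satisfies
\begin{equation}
\label{eq:residual}
\|x-d^\pi\|_1\le\gamma^{-1}\|x-xQ_{P^\star}^\pi\|_1.
\end{equation}
In particular, if $x$ is stationary for $Q_p^\pi$ for some kernel $p$, then
\begin{equation}
\label{eq:perturb}
\|x-d^\pi\|_1\le\gamma^{-1}\max_i\|p(\cdot\mid i)-P^\star(\cdot\mid i)\|_1.
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app:residual}, needs neither reversibility nor aperiodicity.

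\subsection{Empirical Allocation and Posterior Error}

The sequence at the center of the proof is
\[
y_m:=\frac1{t_{m+1}}\sum_{k\le m}\tau_kd_k,
\qquad\text{where } d_k:=d^{\pi_k}.
\]
By convexity and Lemma~\ref{lem:residual}, on every trajectory and for every $m\ge1$,
\begin{equation}
\label{eq:feasible}
y_m\in\mathcal D^{(P^\star)}\qquad\text{and}\qquad y_m\ge\gamma.
\end{equation}
We measure errors on the scale $e_m:=\sqrt{\log(m+1)}/m$. Since $\tau_1m^3/3\le t_{m+1}\le\tau_1m^3$,
\begin{equation}
\label{eq:schedule}
\frac{\tau_m}{t_{m+1}}\le\frac3m,
\qquad
\frac1{t_{m+1}}\sum_{k\le m}\tau_ke_k\le3e_m.
\end{equation}
Below, the constants in $O(\cdot)$ and the thresholds implied by the word ``large'' are deterministic. They depend only on $P^\star,\alpha_0,\kappa,\eta,\tau_1$, and $\delta$. For vectors, $O(\cdot)$ refers to the $\ell_1$ norm. Define the kernel error
\[
\Delta_t:=\max_i\|\mu_t(\cdot\mid i)-P^\star(\cdot\mid i)\|_1.
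\]

\begin{lemma}[Tracking]
\label{lem:tracking}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all large $m$ and all $t_m\le t\le t_{m+1}$,
\begin{align}
\widehat d_t&=y_m+O(e_m),\label{eq:track-d}\\
\Delta_t+\|c_t-c^\star\|_1&=O\bigl(\sqrt{(\log t)/t}\,\bigr)=O(e_m),\label{eq:track-p}\\
tV_t&=c^\star/y_m+O(e_m).\label{eq:track-v}
\end{align}
\end{lemma}

Appendix~\ref{app:tracking} proves this using only the admissibility of the policies $\pi_m$. Estimate \eqref{eq:track-v} will be used twice: at $t=t_m$ it describes the planner's reward, and at $t=T$ it describes $M_T$.

\subsection{Convergence Analysis}

The gradient of the surrogate is $\nabla U_\kappa(d)=(c^\star/d)^\kappa$. By \eqref{eq:track-v}, the rescaled reward $t_m^\kappa r_m$ is therefore close to the gradient at $y_m$, the average at the \emph{end} of episode $m$. Taking the tangent plane at that point gives an inequality that telescopes.

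\begin{lemma}[Surrogate convergence]
\label{lem:convergence}
On $\mathcal E$, for all $m\ge1$,
\[
0\le U_\kappa(\dk)-U_\kappa(y_m)\le O(e_m)
\qquad\text{and}\qquad
y_m=\dk+O(\sqrt{e_m}).
\]
\end{lemma}

The proof is in Appendix~\ref{app:convergence}. Lemmas~\ref{lem:tracking} and~\ref{lem:convergence} give $TM_T\to C_\kappa$, and Proposition~\ref{prop:approx} gives $C_\kappa<(2\eta)^{-1/\kappa}C^\star$. Appendix~\ref{app:main} deduces Theorem~\ref{thm:main}.

\section{Conclusion}

The posterior variance bound for Bayesian $\kappa$-Explorer follows from the convergence of its allocation to the surrogate maximizer. Because the occupancy floor keeps every action probability away from zero, the stability needed for this convergence holds in every communicating MDP. The limit $C_\kappa$ of $TM_T$ depends on neither the prior nor the floor, provided $2\eta<\theta$. Like the original theorem, ours applies beyond an instance-dependent threshold $T_0$. Our value of $\gamma$ is crude, and we make no claim that this threshold is small.

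\appendix

\section{Proof of Lemma~\ref{lem:residual}}
\label{app:residual}

Write $Q:=Q_{P^\star}^\pi$. The MDP is communicating and $\pi$ plays every action, so each pair leads to each other pair in at most $n-1$ steps of $Q$. The positive entries of $Q$ are at least $2\eta p_{\min}$. Hence all entries of the stochastic matrix
\[
R:=\frac1n\sum_{k=0}^{n-1}Q^k
\]
are at least $\gamma$. Any stationary distribution $d$ of $Q$ thus satisfies $d=dR\ge\gamma$.

Let $z:=x-d$. Its entries sum to zero, so subtracting $\gamma$ from every entry of $R$ does not change $zR$. The resulting matrix is nonnegative with row sums $1-n\gamma$, whence $\|zR\|_1\le(1-n\gamma)\|z\|_1$. Also, $z-zQ^k=\sum_{l<k}(z-zQ)Q^l$ has norm at most $k\|z-zQ\|_1$. Therefore
\[
n\gamma\|z\|_1\le\|z-zR\|_1\le n\|z-zQ\|_1=n\|x-xQ\|_1.
\]
This proves \eqref{eq:residual}, and taking $x$ stationary proves uniqueness. If $x=xQ_p^\pi$, then $x-xQ=x(Q_p^\pi-Q)$. Row $i$ of $Q_p^\pi-Q$ has norm $\|p(\cdot\mid i)-P^\star(\cdot\mid i)\|_1$, which gives \eqref{eq:perturb}. \qed

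\section{Proof of Lemma~\ref{lem:tracking}}
\label{app:tracking}

\paragraph{The event.}
We use the inequality of \citet{azuma1967}: if $Z$ is a sum of at most $k$ martingale differences with values in $[-1,1]$, then $\Pr\bigl(|Z|>\sqrt{2k\log(2/\rho)}\bigr)\le\rho$ for $\rho\in(0,1)$. Write $Q_m:=Q_{P^\star}^{\pi_m}$ and consider
\begin{align*}
X_t(i,s')&:=\sum_{u=0}^{t-1}\mathbf 1\{i_u=i\}\bigl(\mathbf 1\{s_{u+1}=s'\}-P^\star(s'\mid i)\bigr),\\
Y_m(j)&:=\sum_{u=t_m}^{t_{m+1}-2}\bigl(\mathbf 1\{i_{u+1}=j\}-Q_m(i_u,j)\bigr).
\end{align*}
Each summand has mean zero given the history up to $i_u$. For $Y_m$, this holds because $\pi_m$ is fixed at time $t_m$ and $a_{u+1}$ is still drawn from it. Take $\rho=\delta/(4nSt^2)$ for each $X_t(i,s')$ and $\rho=\delta/(4nm^2)$ for each $Y_m(j)$. These probabilities sum to less than $\delta$. So there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t,m\ge1$ and all $i,j,s'$,
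\[
X_t(i,s')=O\bigl(\sqrt{t\log(t+1)}\bigr),
\qquad
Y_m(j)=O(\tau_me_m).
\]

\paragraph{Visit frequencies.}
Let $\nu_m:=(N_{t_{m+1}}-N_{t_m})/\tau_m$ be the vector of pair frequencies in episode $m$. Then
\[
\tau_m(\nu_m-\nu_mQ_m)(j)=Y_m(j)+\mathbf 1\{i_{t_m}=j\}-Q_m(i_{t_{m+1}-1},j)=O(\tau_me_m).
\]
By \eqref{eq:residual}, $\nu_m=d_m+O(e_m)$ for every $m\ge1$. Averaging over episodes with \eqref{eq:schedule} gives $\widehat d_{t_{m+1}}=y_m+O(e_m)$. For $m\ge2$ and $t_m\le t\le t_{m+1}$, the vector $\widehat d_{t_{m+1}}$ is a mixture of $\widehat d_t$ and another probability vector, the latter with weight at most $\tau_m/t_{m+1}\le3/m$. Thus $\|\widehat d_t-\widehat d_{t_{m+1}}\|_1\le6/m$, and \eqref{eq:track-d} follows. By \eqref{eq:feasible}, we then have $\widehat d_t\ge\gamma/2$ for large $m$.

\paragraph{Posterior quantities.}
From \eqref{eq:posterior} and $N_t(i)\ge\gamma t/2$,
\[
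\mu_t(s'\mid i)-P^\star(s'\mid i)
=\frac{X_t(i,s')+\alpha_0(i,s')-\beta_0(i)P^\star(s'\mid i)}{\beta_0(i)+N_t(i)}
=O\bigl(\sqrt{(\log t)/t}\,\bigr).
\]
Since $|c_t(i)-c^\star(i)|\le2\Delta_t$ and $t$ is of order $m^3$, this proves \eqref{eq:track-p}. Finally, as $y_m\ge\gamma$,
\[
tV_t(i)=\frac{c_t(i)}{\widehat d_t(i)+(\beta_0(i)+1)/t}
=\frac{c^\star(i)+O(e_m)}{y_m(i)+O(e_m)}
=\frac{c^\star(i)}{y_m(i)}+O(e_m),
\]
which is \eqref{eq:track-v}. \qed

\section{Proof of Lemma~\ref{lem:convergence}}
\label{app:convergence}

Put $g_m:=\nabla U_\kappa(y_m)=(c^\star/y_m)^\kappa$. By \eqref{eq:feasible}, $0\le g_m\le\gamma^{-\kappa}$.

\paragraph{One episode.}
We claim that, for all $m\ge1$,
\begin{equation}
\label{eq:one-step}
\langle g_m,\dk-d_m\rangle\le O(e_m).
\end{equation}
The left side is at most $\gamma^{-\kappa}$, so it suffices to treat large $m$. Let $\bar\pi$ be the policy induced by $\dk$, so that $d^{\bar\pi}=\dk$. Let $q_m\in\mathcal D^{(\mu_{t_m})}$ be a stationary distribution of $Q_{\mu_{t_m}}^{\bar\pi}$. By \eqref{eq:perturb} and \eqref{eq:track-p},
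\[
q_m=\dk+O(e_m).
\]
Since $\dk\ge\theta>2\eta$, the vector $q_m$ is feasible in \eqref{eq:planner} for large $m$. Hence $\psi_m$ exists and $\langle r_m,q_m-\psi_m\rangle\le0$. As $\psi_m$ is stationary for $Q_{\mu_{t_m}}^{\pi_m}$, the same two estimates give $\psi_m=d_m+O(e_m)$. The map $v\mapsto v^\kappa$ is Lipschitz on bounded subsets of $[0,\infty)$, so \eqref{eq:track-v} at $t=t_m$ gives $t_m^\kappa r_m=g_m+O(e_m)$. Therefore
\[
\langle g_m,\dk-d_m\rangle=t_m^\kappa\langle r_m,q_m-\psi_m\rangle+O(e_m)\le O(e_m).
\]

\paragraph{Summing over episodes.}
By concavity, $U_\kappa(x)\le U_\kappa(y_m)+\langle g_m,x-y_m\rangle$ for every positive $x$. Add this inequality at $x=y_{m-1}$, with weight $t_m$, to the same inequality at $x=\dk$, with weight $\tau_m$. Since $t_{m+1}y_m=t_my_{m-1}+\tau_md_m$, the result is
\[
t_mU_\kappa(y_{m-1})+\tau_mU_\kappa(\dk)
\le t_{m+1}U_\kappa(y_m)+\tau_m\langle g_m,\dk-d_m\rangle.
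\]
For $m=1$ the first term is absent, because $t_1=0$. Summing over episodes and using \eqref{eq:one-step} and \eqref{eq:schedule}, we obtain
\[
U_\kappa(\dk)-U_\kappa(y_m)
\le\frac1{t_{m+1}}\sum_{k\le m}\tau_k\langle g_k,\dk-d_k\rangle
\le O(e_m).
\]

\paragraph{Distance to the maximizer.}
On $(0,1]^n$, the Hessian of $U_\kappa$ is diagonal with entries at most $-\sigma$, where $\sigma:=\kappa\min_ic^\star(i)^\kappa>0$. Since $y_m\in\mathcal D^{(P^\star)}$, optimality of $\dk$ gives $\langle\nabla U_\kappa(\dk),y_m-\dk\rangle\le0$. Taylor's formula at $\dk$ then yields
\[
\frac\sigma2\|y_m-\dk\|_2^2\le U_\kappa(\dk)-U_\kappa(y_m),
\]
which proves the remaining assertions. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Work on $\mathcal E$. Let $T$ be large, and choose $m$ with $t_m\le T\le t_{m+1}$. Then $T$ is of order $m^3$, so $e_m=O(\zeta_T)$. The vectors $\widehat d_T$, $y_m$, and $\dk=d^{\bar\pi}$ lie in $[\gamma/2,1]^n$, where both $U_\kappa$ and $d\mapsto c^\star/d$ are Lipschitz.

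\paragraph{Part (i).}
By \eqref{eq:track-v} and Lemma~\ref{lem:convergence}, $TV_T=c^\star/\dk+O(\sqrt{\zeta_T})$. Taking the largest entry gives
\[
TM_T=C_\kappa+O(\sqrt{\zeta_T}).
\]
Proposition~\ref{prop:approx} and $2\eta<\theta$ give the strict inequality $C_\kappa<(2\eta)^{-1/\kappa}C^\star$. Hence $TM_T\le(2\eta)^{-1/\kappa}C^\star$ for large $T$.

\paragraph{Part (ii).}
By \eqref{eq:track-d}, $U_\kappa(\widehat d_T)=U_\kappa(y_m)+O(e_m)$, so Lemma~\ref{lem:convergence} gives $|\eopt(T)|=O(\zeta_T)$. The bound on $\epost(T)$ follows from \eqref{eq:track-p} and $N_T(i)\ge\gamma T/2$.

\paragraph{Part (iii).}
We have $C^\star>0$, $\epost(T)\ge0$, and $|\eopt(T)|=O(\zeta_T)$. So for large $T$ the bracket in \eqref{eq:compact} is positive, and $T$ times the right side of either \eqref{eq:expanded} or \eqref{eq:compact} is at least
\[
\eta^{-1/\kappa}C^\star-O(\zeta_T).
\]
For large $T$ this exceeds $(2\eta)^{-1/\kappa}C^\star$, so both inequalities follow from part (i). \qed

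\end{document}
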